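# Identifiability of dynamic networks: when is one signal per node enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic network with $n$ nodes, none of them isolated, is generically identifiable only if each node is excited or measured. Mapurunga, Gevers and Bazanella [1] showed that certain local configurations, called dources and dinks, constrain the excitation and measurement pattern (EMP) further. The present paper goes in the converse direction: excluding a few small configurations guarantees that $n$ signals are enough. Our main result is that, if no two distinct directed walks of length at most three have the same first and last nodes, a greedy algorithm produces a valid EMP of cardinality $n$. The number three cannot be lowered. For the weaker notion of local identifiability, it suffices to exclude five motifs with at most four nodes. For an acyclic network, all subnetworks are locally identifiable with one signal per node if and only if there is no feed-forward loop and no diamond. This equivalence also holds for global identifiability if the network is layered, or if its modules have relative degree one and are known to be strictly proper. Finally, deciding whether $n$ signals are enough is NP-hard, even for acyclic networks without dources or dinks.

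## I. Introduction

This paper is concerned with the number of excitations and measurements needed to identify a dynamic network of known topology. We use the framework of [2], in which the nodes of a directed graph are signals and its edges are transfer functions, called modules.

When all nodes are excited, or all are measured, generic identifiability is characterized by vertex-disjoint paths [3], and signals can be allocated by covering the graph with pseudotrees [4]. Networks with partial excitation and partial measurement were first treated in [5], where it was proved that every node must be excited or measured. A choice of excited and measured nodes is called an excitation and measurement pattern (EMP), and it is *valid* if it makes the network generically identifiable [6]. A valid EMP therefore uses at least $n$ signals. The basic design question is to know which networks reach this bound.

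The available answers concern special structures. The bound is reached by trees [5] and by isolated loops with more than three nodes [7], [8]. Some parallel networks are treated in [9]. For acyclic networks, [10] and [11] give sufficient conditions and procedures for building valid EMPs; in particular, the conditions of [11] cover acyclic networks in which all paths are unique. The determination of the minimum number of signals is listed as an open problem in [12]. A rank test for *local* identifiability under a given EMP was derived in [13], but Hansson [14] has recently shown that local identifiability does not imply identifiability.

Mapurunga, Gevers and Bazanella [1] examined the obstacles. They proved that dources must be excited and that dinks must be measured, so that a node which is both costs two signals. They also proved that any *one* node that is neither a source nor a dource can be left unexcited, using an EMP in which all other internal nodes are both excited and measured. This leaves open whether a signal can be saved at *all* nodes at once. The difficulty is that an EMP can fail for reasons that are not local. For example, a long loop is not identifiable if one half is only excited and the other half only measured [7], [8].

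Our message is that such failures can always be avoided when the graph contains none of a few small motifs. No restriction is placed on the size of the network, on its degrees, or on the way its longer paths and loops are interlaced.

Section II collects the definitions. In Section III we prove the main result: one signal per node is enough whenever walks of length at most three are determined by their end nodes. We deduce an upper bound for arbitrary networks. In Section IV we shorten the list of excluded motifs, mostly at the price of a weaker notion of identifiability, and we obtain an exact list for acyclic networks. Section V shows that the unrestricted problem is NP-hard. Section VI illustrates the constructions, and Section VII concludes.

## II. Definitions, Notations and Preliminaries

We consider networks
$$
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t), \tag{1}
$$
where the binary matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The directed graph $\mathcal G$ of the network has a set $\mathcal W$ of $n$ nodes, no self-loops and no isolated nodes. Each edge $j\to i$ carries an unknown proper rational module $G_{ij}$. All other entries of $G$ are zero; such a matrix is *consistent* with $\mathcal G$. As usual, $T=(I-G)^{-1}$ is proper and stable, and $M=CTB$ is assumed known.

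We write $\mathcal N_i^-$ and $\mathcal N_i^+$ for the sets of in-neighbors and out-neighbors of $i$, and $d_i=|\mathcal N_i^-|$. A node is *internal* if it is neither a source nor a sink. An internal node is a *dource* if one of its out-neighbors receives an edge from all its in-neighbors, and a *dink* if one of its in-neighbors sends an edge to all its out-neighbors [1].

As in [3], a *parametrization* writes each module as $\kappa_{ij}z^{-p_{ij}}$ times a ratio of two monic polynomials of the same degree. The degrees and the delays $p_{ij}\ge 0$ are fixed, and the coefficients are free. Static gains are included.

**Definition 1.** An EMP is a pair $(\mathcal B,\mathcal C)$, and its cardinality is $|\mathcal B|+|\mathcal C|$.

- It is **valid** if, for every parametrization and almost all parameters, $G$ is the only consistent network matrix $\tilde G$ with $C(I-\tilde G)^{-1}B=M$.
- It is **valid for strictly proper modules** if this holds when all $p_{ij}=1$ and $\tilde G$ is required to be strictly proper.
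- It is **locally valid** if almost every consistent complex matrix $G$ is an isolated solution of the same equation [13].

We denote by $\nu(\mathcal G)$ the smallest cardinality of a valid EMP. An EMP with $\mathcal C=\mathcal W\setminus\mathcal B$ is called a **partition**. By [5], a valid EMP excites the sources, measures the sinks, and satisfies $\mathcal B\cup\mathcal C=\mathcal W$. Hence $\nu(\mathcal G)\ge n$, with equality exactly when some partition is valid.

Walks, paths and loops are directed, and a single node is a path of length zero. Subgraphs need not be induced, and their isolated nodes are discarded.

**Definition 2.** A **$(p,q)$-bypass** consists of two distinct paths, of lengths $p\ge q\ge1$, which have the same first node, the same last node, and no other common node. A $(2,1)$-bypass is a **feed-forward loop**, and a $(2,2)$-bypass is a **diamond**.

**Definition 3.** A graph is **$k$-geodetic** if, for all nodes $i,j$, possibly equal, there is at most one walk of length at most $k$ from $j$ to $i$.

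The last term is standard in graph theory. A graph is 3-geodetic exactly when it has no loop of length at most three and no $(p,q)$-bypass with $p\le3$. Note that every dource and every dink is the middle node of a feed-forward loop. The *girth* of $\mathcal G$ is the length of a shortest cycle when directions are ignored, two opposite edges counting as a cycle of length two.

Let $e_i$ be the $i$-th unit vector, and put
$$
u_i=CTe_i,\qquad v_j=e_j^\top TB .
$$
The row $v_j$ is known when $j$ is measured. From $T=I+GT$ we get
$$
v_i=e_i^\top B+\sum_{j\in\mathcal N_i^-}G_{ij}v_j . \tag{2}
$$
A set $\mathcal D$ of nodes is **linked** if there are $|\mathcal D|$ vertex-disjoint paths from $\mathcal B$ to $\mathcal D$. We shall use the following known facts.

**Proposition II.1.**

1. (Menger's theorem) $\mathcal D$ is linked if and only if every node set that meets all paths from $\mathcal B$ to $\mathcal D$ has at least $|\mathcal D|$ elements.
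2. ([3], [15]) If $\mathcal D$ is linked then, for every parametrization and almost all parameters, the rows $v_j$, $j\in\mathcal D$, are linearly independent over the rational functions.
3. ([13, Corollary 4.1]) An EMP is locally valid if and only if the matrices $u_iv_j$, one for each edge $j\to i$, are linearly independent for almost all consistent complex matrices $G$.

Minors are rational functions of $G$. It therefore suffices to check the independence in item 3 at one matrix with $I-G$ nonsingular, which may vanish on some edges.

## III. One signal per node is enough when short walks are unique

The following theorem is our main result.

**Theorem III.1.** *If $\mathcal G$ is 3-geodetic, then $\nu(\mathcal G)=n$. A valid partition is found in polynomial time by Algorithm 1 below.*

The theorem covers trees, loops of length at least four, and every orientation of every graph of girth at least seven. It becomes false with 2-geodetic in place of 3-geodetic. Indeed, the loop of length three is 2-geodetic and has no valid partition [7]: such an EMP gives at most two entries of $M$ for three unknown modules.

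We first show how an unmeasured node can be reconstructed from one measured out-neighbor, which we call its *witness*. Indirect measurements of this kind have been used for single modules in [16] and for acyclic networks in [11].

**Lemma III.1.** *Consider a partition in which all sources are excited. Suppose that the other excited nodes can be listed as $b_1,\dots,b_k$, and given measured out-neighbors $c_1,\dots,c_k$, so that:*

*(i) every excited in-neighbor of $b_t$ or $c_t$, other than $b_t$, is a source or is one of $b_{t+1},\dots,b_k$;*

*(ii) $\mathcal N^-_{b_t}$ and $\mathcal N^-_{c_t}$ are disjoint, and their union is linked;*

*(iii) $\mathcal N_i^-$ is linked for every measured node $i$.*

*Then the partition is valid. Moreover, uniqueness holds among all consistent rational $\tilde G$ with $I-\tilde G$ nonsingular.*

*Proof.* For almost all parameters, all modules are nonzero and each set in (ii) and (iii) indexes independent rows $v_j$. Let $\tilde G$, with rows $\tilde v_j$, give the same $M$, and put $\Delta=\tilde G-G$. Then $\tilde v_j=v_j$ for measured nodes and, by (2), for sources.

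We treat $t=k,k-1,\dots,1$ in turn, writing $b=b_t$ and $c=c_t$, and we show that $\tilde v_b=v_b$. By (i) and the previous steps, $\tilde v_j=v_j$ for every in-neighbor $j\ne b$ of $b$ or $c$. Subtracting the equations (2) of the two networks gives
$$
\tilde v_b-v_b=\sum_{j\in\mathcal N_b^-}\Delta_{bj}v_j,\qquad
0=\sum_{j\in\mathcal N_c^-}\Delta_{cj}v_j+\tilde G_{cb}(\tilde v_b-v_b).
$$
Therefore
$$
\sum_{j\in\mathcal N_c^-}\Delta_{cj}v_j+\tilde G_{cb}\sum_{j\in\mathcal N_b^-}\Delta_{bj}v_j=0 . \tag{3}
$$
By (ii), all coefficients in (3) vanish. In particular $\tilde G_{cb}=G_{cb}\ne0$. Hence row $b$ of $\Delta$ is zero, and $\tilde v_b=v_b$.

At the end, $\tilde v_j=v_j$ for all nodes. For a measured node $i$, equation (2) then gives $\sum_j\Delta_{ij}v_j=0$, and row $i$ of $\Delta$ is zero by (iii). ∎

Conditions (ii) and (iii) call for many excitations, whereas (i) limits their number. The following algorithm reconciles the two requirements. Its removal step is that of the Chvátal–Lovász construction of quasi-kernels [17]. The rules for choosing $b$ are what will deliver (ii).

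**Algorithm 1.** Start with $\mathcal R=\mathcal W$. As long as some edge has both ends in $\mathcal R$, choose such an edge $b\to c$ as follows.

- *Rule 1.* If possible, choose it so that $b$ has no in-neighbor in $\mathcal R$.
- *Rule 2.* Otherwise, choose it so that $d_c$, the in-degree of $c$ in the whole graph, is as small as possible.

Excite $b$, declare $c$ its witness, and remove $b$ and all its out-neighbors from $\mathcal R$. When no edge is left, excite the sources of $\mathcal G$ that remain in $\mathcal R$. Measure all nodes that have not been excited.

*Proof of Theorem III.1.* Call the chosen nodes $b$ *centers*, and call the out-neighbors removed with a center its *leaves*. Let $\mathcal Z$ be the set of nodes that remain in $\mathcal R$ at the end and are not sources. All sources are excited, and the measured nodes are the leaves and the nodes of $\mathcal Z$. We list the centers that are not sources in the order in which they were chosen, and we verify the conditions of Lemma III.1.

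*Condition (i).* The nodes $b_t$ and $c_t$ were still in $\mathcal R$ after all earlier centers had been processed. They are therefore not out-neighbors of these centers.

*Two properties of $\mathcal Z$.* Let $h\in\mathcal Z$. An in-neighbor of $h$ is not a center, since $h$ was never removed. Nor does it belong to the final set $\mathcal R$, which contains no edge. Thus all in-neighbors of $h$ are leaves.

Next, let $b$ be a center with witness $c$. We claim that
$$
h\in\mathcal Z\cap\mathcal N_b^-\quad\Longrightarrow\quad d_h\ge d_c . \tag{4}
$$
When $b$ was chosen, $h$ was in $\mathcal R$, so Rule 2 was used. Since Rule 1 did not apply to the edge $h\to b$, the node $h$ had an in-neighbor in $\mathcal R$. The edge from that in-neighbor to $h$ was a candidate in Rule 2, which proves (4).

*Routes.* We fix for each node a path from $\mathcal B$ to that node, called its *route*. The route of an excited node has length zero. The route of a leaf is the edge from its center. The route of a node of $\mathcal Z$ has length two and passes through a leaf.

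Since $\mathcal G$ is 3-geodetic, the walks of length at most three that end at a given node $i$ form a tree $\mathcal T_i$ directed towards $i$. Two paths of this tree are disjoint unless the last node of one lies on the tree path from the last node of the other to $i$.

*Condition (iii).* The routes of the nodes of $\mathcal N_i^-$ have length at most two, so they are paths of $\mathcal T_i$. They end at different in-neighbors of the root, and are therefore disjoint.

*Condition (ii).* Let $b$ be a center with witness $c$. The sets $\mathcal N_b^-$ and $\mathcal N_c^-$ are disjoint because there is no feed-forward loop. Their union $\mathcal D$ has $d_b+d_c$ elements. Let $\Sigma$ meet all paths from $\mathcal B$ to $\mathcal D$. Since $b\in\mathcal B\cap\mathcal D$, we have $b\in\Sigma$. We show that $|\Sigma|\ge d_b+d_c$.

Suppose first that $\mathcal Z\cap\mathcal N_b^-\subseteq\Sigma$. For each node of $\mathcal Z\cap\mathcal N_b^-$, take the path of length zero at that node. For each other node of $\mathcal D\setminus\{b\}$, take its route. All these paths meet $\Sigma$. Those that end in $\mathcal N_b^-$ have length at most one, so all of them are paths of $\mathcal T_c$. In this tree they are pairwise disjoint and avoid $b$. Counting $b$ as well, we get $|\Sigma|\ge d_b+d_c$.

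Suppose now that some $h\in\mathcal Z\cap\mathcal N_b^-$ is not in $\Sigma$. Take the routes of the nodes of $\mathcal N_b^-\setminus\{h\}$ and of $\mathcal N_h^-$. The latter have length one, so all these routes are paths of $\mathcal T_b$. They are pairwise disjoint and avoid $b$. The routes that end in $\mathcal N_b^-$ meet $\Sigma$. So do those that end in $\mathcal N_h^-$, because they extend by one edge to $h\in\mathcal D\setminus\Sigma$. Counting $b$ and using (4), we get
$$
|\Sigma|\ge(d_b-1)+d_h+1\ge d_b+d_c .
$$

By Menger's theorem $\mathcal D$ is linked, and Lemma III.1 applies. ∎

The proof also shows how to compute the modules. For a center $b$ with witness $c$, equation (2) gives
$$
v_c=G_{cb}\,e_b^\top B+\sum_{j\in\mathcal N_b^-}(G_{cb}G_{bj})\,v_j+\sum_{j\in\mathcal N_c^-\setminus\{b\}}G_{cj}\,v_j . \tag{5}
$$
When the centers are processed in reverse order, the rows on the right are known and independent. The whole network is thus recovered by solving linear systems and dividing by the modules $G_{cb}$.

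Theorem III.1 has a consequence for arbitrary networks. For a set $\mathcal K$ of internal nodes, let $\mathcal G_{\mathcal K}$ be the graph obtained by splitting each $k\in\mathcal K$ into a source $k'$, which takes its outgoing edges, and a sink $k''$, which takes its incoming edges.

**Corollary III.1.** *If $\mathcal G_{\mathcal K}$ is 3-geodetic, then $\mathcal G$ has a valid EMP in which only the nodes of $\mathcal K$ are both excited and measured. In particular, $\nu(\mathcal G)\le n+|\mathcal K|$.*

*Proof.* Apply Algorithm 1 to $\mathcal G_{\mathcal K}$. It excites each $k'$ and measures each $k''$. In $\mathcal G$, excite and measure the nodes of $\mathcal K$, and treat the other nodes as in $\mathcal G_{\mathcal K}$.

The signals of (1) satisfy the equations of the split network, with input $w_k$ at $k'$ and output $w_k-r_k$ at $k''$. The inputs and outputs of the split network are thus $\Phi r$ and $\Psi r$, where $\Phi$ and $\Psi$ are determined by $M$. The matrix $\Phi$ is block triangular, and Jacobi's identity gives
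$$
\det\Phi=\det T_{\mathcal K\mathcal K}=\det(I-G_{\mathcal J\mathcal J})/\det(I-G),\qquad \mathcal J=\mathcal W\setminus\mathcal K .
$$
This is generically nonzero. The numerator equals the determinant of $I-G$ for the split network, since the nodes $k'$ and $k''$ lie on no loop. Hence any $\tilde G$ with the same $M$ has a nonsingular split network, with the same input-output matrix $\Psi\Phi^{-1}$. Lemma III.1 gives $\tilde G=G$. ∎

Taking all internal nodes for $\mathcal K$ recovers the upper bound of [1, Lemma II.1]. It suffices, however, to split an inner node of a short loop or bypass, and to repeat until none is left.

## IV. Which motifs are really obstacles?

Some of the motifs excluded in Theorem III.1 are harmless in isolation. We now look for the shortest possible list. A list of forbidden subgraphs can only characterize a property that is inherited by subgraphs, and the equality $\nu=n$ is not inherited. For example, a feed-forward loop has no valid partition, but it acquires one when a new source is attached to its middle node. We therefore ask when *all* subnetworks can be identified with one signal per node.

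### A. Acyclic networks

A graph is *layered* if its nodes can be arranged in layers so that every edge goes from one layer to the next. Such a graph has no $(p,q)$-bypass with $p\neq q$.

**Theorem IV.1.** *For an acyclic graph $\mathcal G$, the following statements are equivalent.*

1. *$\mathcal G$ contains no feed-forward loop and no diamond.*
2. *Every subgraph of $\mathcal G$ has a locally valid partition.*
3. *Every subgraph of $\mathcal G$ has a partition that is valid for strictly proper modules.*

*If $\mathcal G$ has no $(3,2)$-bypass, in particular if it is layered, they are also equivalent to:*

4. *Every subgraph of $\mathcal G$ has a valid partition.*

The proof rests on a covering of the nodes by stars, in the spirit of the tree coverings of [4], [11]. We number the nodes $1,\dots,n$ so that every edge goes to a larger number. A *star* is a set $S(b)=\{b\}\cup L(b)$ with $L(b)\subseteq\mathcal N_b^+$; it has center $b$ and leaves $L(b)$. A *star cover* is a division of $\mathcal W$ into disjoint stars in which every center that is not a source has a leaf.

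**Lemma IV.1.** *An acyclic graph without feed-forward loops and diamonds has a star cover with the following property: for any stars $S(a)$ and $S(b)$, some node of $S(b)$ has no in-neighbor in $S(a)$.*

*Proof.* We first explain how to *repair* a division into stars at a center $a$ that has no leaf and is not a source. Take an in-neighbor $x$ of $a$.

- If $x$ is a center, make $a$ a leaf of $x$ and stop.
- If $x$ is a leaf, detach it from its star and form the star with center $x$ and leaf $a$. If the former center of $x$ now has no leaf and is not a source, repeat the operation at that center.

The process ends because node numbers decrease, and it leaves no new defective center. It either preserves the number of stars or lowers it by one. In the second case, the smallest node involved is a center that gains a leaf and loses none. Starting from $n$ single nodes, repeated repairs produce a star cover.

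Let $\lambda_x$ be the sum of the numbers of the leaves of $x$, with $\lambda_x=0$ if $x$ is not a center. Among the star covers with the largest number of stars, choose one for which $(\lambda_1,\dots,\lambda_n)$ is lexicographically largest.

Suppose that every node of $S(b)$ has an in-neighbor in $S(a)$. Then $a\ne b$, since $a$ is the smallest node of its star. These in-neighbors are unique, because two edges from a star to one node create a feed-forward loop or a diamond. The node $b$ is not a source, so it has a leaf $c$. The in-neighbor of $b$ in $S(a)$ is a leaf $y$: if it were $a$, the edge from $S(a)$ to $c$ would complete a feed-forward loop or a diamond. Moreover, $y$ has no edge to a leaf of $b$, as this would create a feed-forward loop.

Now dissolve $S(b)$ and attach each of its nodes, as a leaf, to its in-neighbor in $S(a)$. Every leaf of $a$ that receives a node is detached from $a$ and becomes a center.

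If $y$ is the only new center, all leaves of $b$ go to $a$. We obtain a star cover with the same number of stars. The node $a$ has exchanged $y$ for at least one larger node, and no node smaller than $a$ is affected. Thus $\lambda$ has increased lexicographically.

If there are at least two new centers, the number of stars has increased, and only $a$ may need a repair. After the repair, either the number of stars is still larger than before, or it is the same and $\lambda$ has increased at the smallest node affected.

Both cases contradict the choice of the cover. ∎

*Proof of Theorem IV.1.* We first show that each of 2), 3) and 4) implies 1). Consider a partition of an isolated feed-forward loop or diamond. Its first node must be excited and its last node measured, since otherwise some module does not appear in $M$. Each of the two paths then contains a module that enters $M$ only through the sum of the two path products. This module is the direct edge, or the edge leaving a measured middle node, or the edge entering an excited middle node. Write the sum as $f_1g_1+f_2g_2$, where $g_1,g_2$ are these two modules. Replacing them by $g_1+\delta f_2$ and $g_2-\delta f_1$ leaves $M$ unchanged, and $\delta$ can be a small constant or a small multiple of $z^{-1}$. The partition is therefore not valid in any of the three senses.

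The hypotheses are inherited by subgraphs, so for the converse it suffices to treat $\mathcal G$ itself.

*1) implies 2).* Excite the centers and measure the leaves of the cover given by Lemma IV.1. Let $H_0$ be equal to $1$ on the edges from a center to its leaves, and zero elsewhere. At $G=H_0$ we have $T=I+H_0$. Thus $v_j=e_a^\top B$ for all $j\in S(a)$. The columns $u_i$ of the leaves are distinct unit vectors, and $u_b=\sum_{i\in L(b)}u_i$ for a center $b$. Consequently, the columns $u_i$ of a set of nodes are independent unless this set contains a whole star.

Suppose that $\sum_{j\to i}\Delta_{ij}u_iv_j=0$. The column corresponding to the center $a$ reads
$$
\sum_{j\in S(a)}\ \sum_{i\in\mathcal N_j^+}\Delta_{ij}u_i=0 .
$$
Each node $i$ occurs at most once in this sum, and by Lemma IV.1 these nodes contain no whole star. Hence $\Delta=0$, and Proposition II.1 applies.

*1) implies 3).* We keep the same partition. Write $G=z^{-1}H+O(z^{-2})$, where $H=(\kappa_{ij})$, and define
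$$
\hat u_i=\begin{cases}Ce_i,& i\in\mathcal C,\\ CHe_i,& i\in\mathcal B,\end{cases}\qquad
\hat v_j=\begin{cases}e_j^\top B,& j\in\mathcal B,\\ e_j^\top HB,& j\in\mathcal C.\end{cases}
$$
The matrices $\hat u_i\hat v_j$, one for each edge, are polynomial in $H$. At $H=H_0$ they are the matrices just shown to be independent. They are therefore independent for almost all $H$.

Let $\tilde G=G+\Delta$ be strictly proper and give the same $M$. From $\tilde T-T=T\Delta\tilde T$ we get
$$
\sum_{j\to i}\Delta_{ij}\,u_i\tilde v_j=0 . \tag{6}
$$
Let $z\to\infty$. For an excited node $i$, we have $zu_i\to\hat u_i$ and $\tilde v_i\to\hat v_i$. For a measured node $i$, we have $u_i\to\hat u_i$ and $z\tilde v_i=zv_i\to\hat v_i$. After scaling by powers of $z$, the matrices $u_i\tilde v_j$ thus have independent limits. By (6), $\Delta(z)=0$ for all large $z$, and so $\Delta=0$.

*1) implies 4) when there is no $(3,2)$-bypass.* Visit the nodes in decreasing order. Excite a node if it is a source, or if it is the smallest in-neighbor of a measured node that has no excited in-neighbor so far. Otherwise measure it. Every measured node then has an excited in-neighbor, so all nodes have routes from $\mathcal B$ of length at most one. Every excited node $b$ that is not a source has a witness $c$ whose only excited in-neighbor is $b$.

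Condition (i) of Lemma III.1 holds when these nodes $b$ are listed in decreasing order. The routes of two in-neighbors of one node are disjoint, since otherwise they create a feed-forward loop or a diamond. This gives (iii).

For (ii), the sets $\mathcal N_b^-$ and $\mathcal N_c^-$ are disjoint, and it remains to compare the routes of $x\in\mathcal N_b^-$ and $y\in\mathcal N_c^-$. If $y=b$, they are disjoint by acyclicity. Otherwise $y$ is measured, its route is an edge $a\to y$, and the only possible common node is $a$. But $a=x$ gives a diamond, while a route $a\to x$ gives the $(3,2)$-bypass formed by $a\to x\to b\to c$ and $a\to y\to c$. Hence Lemma III.1 applies. ∎

### B. Networks with loops

When loops are present, the nodes can no longer be ordered. We use a maximum matching instead of a star cover.

**Theorem IV.2.** *Suppose that $\mathcal G$ has no loop of length two or three, no feed-forward loop, no diamond and no $(3,1)$-bypass. Then $\mathcal G$ has a locally valid partition. In particular, this holds whenever the girth is at least five.*

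The diamond shows that five cannot be replaced by four.

*Proof.* When directions are ignored, $\mathcal G$ has no double edge and no triangle. Take a maximum matching of this undirected graph. A matched node $j$ has a partner $\bar j$ and belongs to the pair $P(j)=\{j,\bar j\}$. The unmatched nodes are called *free*. No two of them are adjacent, and the neighbors of a free node lie in distinct pairs.

*Adjusting the matching.* Call a free node $x$ *trapped* if there are edges $j\to x\to i$ and $\bar j\to\bar i$. Call it *forked* if it has two out-neighbors whose partners are adjacent.

A trapped node lies on the undirected 5-cycle $x,i,\bar i,\bar j,j$. This cycle is a blossom in the sense of Edmonds [18]: any one of its nodes can be made free by rematching the other four. Since the matching is maximum, no other free node is adjacent to the cycle. The edges $x\to i$ and $\bar j\to\bar i$ run around it in opposite senses, so it has a node whose two cycle edges are both outgoing. Rematch the cycle so that this node is free. It is then forked, and the neighbors of all other free nodes keep their partners. We may therefore assume that every free node is forked or is not trapped.

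This has the following consequence.

(∗) *If $x$ is free and is not a sink, and $j\to x$, then $x$ has an out-neighbor $i$ such that no edge goes from $P(j)$ to $P(i)$.*

Indeed, let $i\in\mathcal N_x^+$, so that $P(i)\ne P(j)$. An edge $j\to i$ would create a triangle. An edge $j\to\bar i$ or $\bar j\to i$ would create a diamond or a $(3,1)$-bypass, depending on the direction of the matching edge. The edge $\bar j\to\bar i$ is absent if $x$ is not trapped. If $x$ is forked, it is absent for one of the two out-neighbors concerned, since otherwise $\bar j$ lies on a triangle.

*The EMP.* Excite the tails of the matching edges and the free nodes that are not sinks. Measure all other nodes. Let $G$ be equal to $1$ on the matching edges and on the edges leaving free nodes, and zero elsewhere. This matrix is nilpotent. Both nodes of a pair $P$ have the same column $u_i=\epsilon_P$, the unit vector of the measured node of $P$. A free sink has its own unit vector, and an excited free node $x$ has $u_x=\sum_{i\in\mathcal N_x^+}\epsilon_{P(i)}$.

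Suppose that $\sum_{j\to i}\Delta_{ij}u_iv_j=0$. The column corresponding to the excited node of a pair $P$ reads
$$
\sum_{j\in P}\ \sum_{i\in\mathcal N_j^+}\Delta_{ij}u_i=0 . \tag{7}
$$
Two edges from $P$ to another pair would create a triangle, a diamond or a $(3,1)$-bypass. Hence the edges from $P$ to matched nodes and to free sinks contribute distinct unit vectors to (7).

Any other edge $j\to x$ in (7) ends at an excited free node. By (∗), $u_x$ has a nonzero coordinate $P(i)$ that none of these unit vectors uses. Suppose that another edge $j_1\to x_1$ in (7) uses this coordinate, through an edge $x_1\to i_1$ with $i_1\in P(i)$. Then $x_1\ne x$. If $j_1\ne j$ or $i_1\ne i$, the free nodes $x$ and $x_1$ are adjacent to the two nodes of one pair, and the matching can be enlarged. If $j_1=j$ and $i_1=i$, there is a diamond. Both are impossible, so all coefficients in (7) vanish.

Only the edges leaving free nodes remain. For an excited free node $x$ we have $v_x=e_x^\top B$, and the corresponding column reads $\sum_{i\in\mathcal N_x^+}\Delta_{ix}\epsilon_{P(i)}=0$. These pairs are distinct, so $\Delta=0$, and Proposition II.1 applies. ∎

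## V. The general problem is hard

Dources and dinks are easy to detect, and one might hope that the design problem becomes easy in their absence. The next result shows that it does not.

**Theorem V.1.** *Deciding whether $\nu(\mathcal G)=n$ is NP-hard, even for acyclic graphs with no dource, no dink, and no path of length greater than two.*

*Proof.* Given a family of three-element subsets of a finite set, it is NP-complete to decide whether the elements can be given two colors so that no triple is monochromatic [19]. We construct a network from such a family.

For each element $m$, create an internal node $m$, a source $s_m$, a sink $t_m$, and the edges $s_m\to m\to t_m$. For each triple $Q$ and each $k\in\{0,1,2\}$, create a source $s_Q^k$, a sink $t_Q^k$, and the edges $s_Q^k\to m\to t_Q^k$ for all $m\in Q$. Finally, add a direct edge from every source to every sink, except for the following *open* pairs, where $k\in\{1,2\}$ and $m\in Q$:

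- the private pairs $(s_m,t_m)$, $(s_m,t_Q^k)$ and $(s_Q^k,t_m)$;
- the shared pairs $(s_Q^0,t_Q^k)$ and $(s_Q^k,t_Q^0)$.

Each out-neighbor of $m$ forms an open pair with some in-neighbor of $m$, and conversely. Hence there is no dource and no dink.

A valid partition excites the sources and measures the sinks, so it amounts to a coloring of the nodes $m$. If $m$ is excited, its outgoing modules are entries of $M$. If it is measured, its incoming modules are. The other nonzero entries of $M$ are
$$
T_{ts}=G_{ts}+\sum_m G_{tm}G_{ms}
$$
for sources $s$ and sinks $t$. For a pair that is not open, this equation determines $G_{ts}$ and places no constraint on the other modules.

A private pair is joined by a single path. For an excited node $m$, the private pairs therefore determine all incoming modules except those from the sources $s_Q^0$. For a measured node $m$, they determine all outgoing modules except those to the sinks $t_Q^0$.

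For each $Q$, the pairs $(s_Q^0,t_Q^k)$ now give two linear equations with generic coefficients, with one unknown for each excited node of $Q$. The pairs $(s_Q^k,t_Q^0)$ give two such equations, with one unknown for each measured node of $Q$. These unknowns appear in no other open pair. With at most two unknowns, the solution is generically unique. With three, one can add any constant multiple of the vector of signed $2\times2$ minors, which is proper and stable.

Thus the partition is valid if and only if no triple is entirely excited or entirely measured. ∎

## VI. Understanding the constructions

### A. Example A

Consider the loop $1\to2\to\cdots\to7\to1$ with the additional edge $1\to5$. This graph is 3-geodetic, and it has no source, sink, dource or dink.

Suppose that we disregard Rule 2 and begin with the edge $4\to5$. Rule 1 then selects $6\to7$ and $1\to2$, which gives $\mathcal B=\{1,4,6\}$ and $\mathcal Z=\{3\}$. This partition satisfies all the necessary conditions of [1], but it is not valid. Indeed,
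$$
w_5=G_{54}r_4+(G_{54}G_{43}G_{32}G_{21}+G_{51})\,w_1 ,
$$
and $G_{43}$ and $G_{51}$ affect the data only through the sum in parentheses. Here (4) fails, since $d_3=1<d_5=2$.

Rule 2 forbids this first choice. If we begin with $2\to3$, the algorithm continues with $4\to5$ and $6\to7$, which gives $\mathcal B=\{2,4,6\}$. For the center $4$, equation (5) becomes
$$
v_5=G_{54}\,e_4^\top B+(G_{54}G_{43})\,v_3+G_{51}\,v_1 .
$$
The three rows on the right are independent, because the node $4$ and the paths $2\to3$ and $6\to7\to1$ are disjoint. The two modules that were confounded are now separated.

### B. Example B

Consider the $(3,2)$-bypass formed by $1\to2\to3\to5$ and $1\to4\to5$. In the star cover $\{1,2,4\}$, $\{3,5\}$, both nodes of the second star have an in-neighbor in the first. Accordingly, the partition with $\mathcal B=\{1,3\}$ is not valid: $G_{32}$ and $G_{54}$ appear only in $T_{51}$.

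The exchange used in Lemma IV.1 produces the stars $\{1\}$, $\{2,3\}$ and $\{4,5\}$, so that $\mathcal B=\{1,2,4\}$. The entries $T_{32}$, $T_{31}$, $T_{52}$, $T_{54}$ and $T_{51}$ then yield, in turn, $G_{32}$, $G_{21}$, $G_{53}$, $G_{54}$ and $G_{41}$.

## VII. Conclusion

We have shown that a network can require more than one signal per node only if it contains a loop of length at most three, or two parallel paths of length at most three. For all other networks the minimal EMP problem is solved by a greedy algorithm, and the modules are recovered by a sequence of linear computations. In an arbitrary network, second signals are needed at most on a set of nodes whose splitting removes these motifs, although finding the exact minimum is NP-hard.

Section IV shortens the list of motifs to five for local identifiability, and to exactly two for acyclic networks, in the senses stated in Theorem IV.1. We have not determined the exact list for validity in general networks. It must contain the loops of length two and three, the feed-forward loop and the diamond. Whether these four motifs suffice remains open.
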